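# A SHORT PROOF OF THE KING–ROCKAFELLAR LIMIT THEOREM FOR CONSISTENT SOLUTIONS OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Rockafellar found the asymptotic distribution of solutions to a randomly perturbed generalized equation whose inverse contingent derivative is at most single-valued. We derive their theorem from one compactness argument and Skorokhod's representation, with no implicit function theorem and no random sets. The equation must be closed and suitably differentiable in the data, but proto-differentiability and subinvertibility are not needed. The original claim that every almost surely convergent sequence of solutions tends to the reference solution is false. We prove it under the necessary proviso that the limit is not another solution of the unperturbed equation. For averages of i.i.d. functions with square-integrable values and Lipschitz constants, the functional central limit theorem is also eliminated.

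**Keywords:** generalized equations, contingent derivatives, consistency, central limits, M-estimates.

## 1. Introduction

A constrained estimate can often be described as a solution $\mathbf x^\nu\in\mathbb R^n$ of a *generalized equation*

$$0\in f(\mathbf z^\nu,x)+N(x),\tag{1.1}$$

where $f$ is a function into $\mathbb R^m$, $N$ is a multifunction, and $\mathbf z^\nu$ represents the data. Let $x^*$ solve the equation at a limiting data value $z^*$, and suppose that

$$\tau_\nu^{-1}[\mathbf z^\nu-z^*]\xrightarrow[\mathcal D]{}\mathbf w\tag{1.2}$$

for positive numbers $\tau_\nu\to0$. The main result of King and Rockafellar [7, Theorem 2.6] gives the limit law

$$\tau_\nu^{-1}[\mathbf x^\nu-x^*]\xrightarrow[\mathcal D]{}DF^{-1}(0|x^*)\big(-D_zf(z^*,x^*)(\mathbf w)\big),\qquad F=f(z^*,\cdot)+N.$$

Its central hypothesis is that the contingent derivative $DF^{-1}(0|x^*)$ is at most single-valued. There are also continuity and differentiability conditions, recalled in Section 2. The principal application is to sample averages [7, Theorem 2.7], and through them to stochastic programming. We give short, self-contained proofs of both theorems, under weaker hypotheses.

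One clause of these theorems needs correction. They assert that any almost surely convergent sequence of solutions has limit $x^*$, although the hypotheses allow other solutions far from $x^*$ (Example 2.5). We prove the full conclusion whenever the limit almost surely avoids those other solutions. The conclusion itself implies this proviso, so we cover every case in which the original statements are true.

The key step is to divide the error $\mathbf x^\nu-x^*$ by $\tau_\nu+|\mathbf x^\nu-x^*|$ rather than by $\tau_\nu$. The quotient is bounded by construction, so no preliminary rate of convergence is needed. The definition of the contingent derivative then identifies its cluster points, which yields the rate and the limit together. Section 2 carries this out. Section 3 applies the same lemma to sample averages, using an elementary estimate proved in the Appendix.

The proof in [7] has three stages. An implicit function theorem from [6] shows that the solution multifunction is semi-differentiable and gives a Lipschitz bound. A delta theorem from [5] gives convergence in distribution of the rescaled solution sets. A selection theorem from [5], with a tightness argument, then passes to individual solutions. Sample averages require, in addition, a central limit theorem in a space of continuous functions. None of these results is used here.

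The later treatments known to us rely on a single-valued Lipschitz local inverse. Shapiro, Dentcheva and Ruszczyński [10, Section 5.2.2] assume Robinson's strong regularity [8]. Davis, Drusvyatskiy and Jiang [2, Theorem 3.1] give a short proof when the inverse is continuously differentiable, and Hang and Sarabi [3, Section 4] treat partly smooth regularizers. The hypotheses of [7] do not provide such an inverse: they admit $f(z,x)=x-z$, $N(x)=[-x^2,x^2]$ at the origin, where perturbed solutions are not locally unique.

Our ingredients have precedents. Normalizing the error to produce a forbidden tangent direction is the idea behind the upper Lipschitz criterion of [6, Proposition 2.1]. Absorbing the data perturbation into a right-hand side is standard in implicit function theory [8], as is the use of almost sure representations for delta theorems; see Shapiro [9]. The estimate in the Appendix, and its proof by cells and Chebyshev's inequality, are modelled on Huber [4, Lemma 3]. What is offered here is the reduction of the whole theory to Lemma 2.2.

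## 2. General Theory

Let $f:Z\times\mathbb R^n\to\mathbb R^m$ and $N:\mathbb R^n\rightrightarrows\mathbb R^m$. Write $J(z)=\{x\mid 0\in f(z,x)+N(x)\}$, so that $J(z^*)=F^{-1}(0)$. We abbreviate the *contingent derivative* $DF^{-1}(0|x^*)$ to $H$. By definition, $u\in H(y)$ if and only if there are positive $t_k\to0$ and $(u_k,y_k)\to(u,y)$ with

$$t_ky_k\in F(x^*+t_ku_k).\tag{2.1}$$

When $0\in F(x^*)$, the graph of $H$ is a closed cone containing the origin.

**Analytical Assumptions.**

A.1 The space $Z$ is a separable Banach space, $f$ is continuous, and for every $w\in Z$ there exists the limit

$$A(w)=\lim_{t\downarrow0,\ w'\to w,\ x\to x^*}t^{-1}[f(z^*+tw',x)-f(z^*,x)].\tag{2.2}$$

A.2 The graph of $N$ is closed, and $0\in F(x^*)$.

A.3 For every $y\in\mathbb R^m$, the set $H(y)$ has at most one element.

We identify a singleton with its element. The function $A$ is Borel, being a pointwise limit of continuous functions. For closed $C$, the set $\{y\mid H(y)\cap C\ne\emptyset\}$ is the projection of a closed set in Euclidean space, hence $\sigma$-compact. Thus $H$ is a Borel function on a Borel domain.

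**Remark 2.1.** The assumptions M.1–4 of [7] imply A.1–3, with $A=D_zf(z^*,x^*)$.

Assumption M.1 includes the conditions on $Z$, the continuity of $f$, and the existence of the limit (2.2) with $x$ held at $x^*$. It also requires this derivative to be *strong*: for each $\varepsilon>0$ and all $x$ near $x^*$, the function

$$z\mapsto f(z,x)-f(z^*,x)-D_zf(z^*,x^*)(z-z^*)$$

is $\varepsilon$-Lipschitz on a fixed neighborhood of $z^*$. This function vanishes at $z^*$. Hence the quotients in (2.2) at $x$ and at $x^*$ eventually differ by at most $2\varepsilon\|w'\|$, and A.1 follows.

Assumption A.2 is part of M.2–3. Assumption A.3 is M.4, where $H(y)$ is also written as

$$\{u\mid y\in D_xf(z^*,x^*)(u)+DN(x^*|-f(z^*,x^*))(u)\}.$$

The two descriptions agree. Indeed, M.1 gives $q_k:=t_k^{-1}[f(z^*,x^*+t_ku_k)-f(z^*,x^*)]\to D_xf(z^*,x^*)(u)$, and (2.1) is equivalent to $-f(z^*,x^*)+t_k(y_k-q_k)\in N(x^*+t_ku_k)$.

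The rest of M.2–3, namely proto-differentiability of $N$ and subinvertibility of $F$, will not be used. Subinvertibility ensures that solutions exist, which the limit theorems, here as in [7], take as given.

The following deterministic lemma contains all the analysis we need.

**Lemma 2.2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be any multifunction with $0\in F(x^*)$ that satisfies A.3. Let $0<\tau_\nu\to0$, $x^\nu\to x^*$ and $y^\nu\in F(x^\nu)$, and put $t_\nu=\tau_\nu+|x^\nu-x^*|$. If*

$$t_\nu^{-1}[y^\nu-\tau_\nu v]\to0$$

*for some $v\in\mathbb R^m$, in particular if $\tau_\nu^{-1}y^\nu\to v$, then $H(v)$ is nonempty and $\tau_\nu^{-1}[x^\nu-x^*]\to H(v)$.*

**Proof.** The pairs $(p^\nu,\theta_\nu)=t_\nu^{-1}(x^\nu-x^*,\tau_\nu)$ satisfy $|p^\nu|+\theta_\nu=1$. So every subsequence has a further subsequence converging to some $(p,\theta)$ with $\theta\ge0$ and $|p|+\theta=1$. Along it $t_\nu^{-1}y^\nu\to\theta v$, while $y^\nu\in F(x^*+t_\nu p^\nu)$. Therefore $p\in H(\theta v)$, by (2.1).

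If $\theta=0$, then $p\in H(0)=\{0\}$, contradicting $|p|+\theta=1$. Hence $\theta>0$, and along the subsequence

$$\tau_\nu^{-1}[x^\nu-x^*]=p^\nu/\theta_\nu\to p/\theta\in H(v).$$

By A.3 this limit does not depend on the subsequence, so the whole sequence converges to it. □

**Corollary 2.3.** *Under the same conditions on $F$, the point $x^*$ is isolated in $F^{-1}(0)$.*

**Proof.** Otherwise take $x^\nu\to x^*$ in $F^{-1}(0)\setminus\{x^*\}$. The lemma, with $y^\nu=v=0$ and $\tau_\nu=|x^\nu-x^*|$, makes a sequence of unit vectors converge to $0$. □

Consequently the set

$$V=\{x^*\}\cup\big(\mathbb R^n\setminus F^{-1}(0)\big)$$

is a neighborhood of $x^*$. It is all of $\mathbb R^n$ when $F^{-1}(0)$ is connected, for instance convex.

From the theory of weak convergence we take two textbook facts about complete separable metric spaces.

(i) If $\boldsymbol\xi^\nu\to\boldsymbol\xi$ in distribution and $\boldsymbol\eta^\nu$ tends in probability to a constant $\eta$, then $(\boldsymbol\xi^\nu,\boldsymbol\eta^\nu)\to(\boldsymbol\xi,\eta)$ in distribution [1, Theorem 3.9].

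(ii) (Skorokhod.) If $\boldsymbol\xi^\nu\to\boldsymbol\xi$ in distribution, there are random elements with the same individual laws, defined on one probability space, for which the convergence is almost sure [1, Theorem 6.7].

**Theorem 2.4.** *(Asymptotic Distributions.) Assume A.1–3, or in particular M.1–4 of [7]. Let the random elements $\mathbf z^\nu$ of $Z$ satisfy (1.2), and let $\mathbf x^\nu\in J(\mathbf z^\nu)$ be measurable selections.*

(a) *If $\mathbf x^\nu$ converges almost surely to a limit lying almost surely in $V$, then that limit is $x^*$.*

(b) *If $\mathbf x^\nu\to x^*$ almost surely, or merely in probability, then $H(-A(\mathbf w))$ is almost surely nonempty and*

$$\tau_\nu^{-1}[\mathbf x^\nu-x^*]\xrightarrow[\mathcal D]{}H(-A(\mathbf w)).$$

**Proof.** The graph of $J$ is closed, since $f$ is continuous and $N$ has closed graph. By (1.2), $\mathbf z^\nu\to z^*$ in probability, hence almost surely along a subsequence. The limit in (a) therefore lies almost surely in $J(z^*)\cap V=\{x^*\}$.

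For (b), put $\mathbf w^\nu=\tau_\nu^{-1}[\mathbf z^\nu-z^*]$. By (i) and (ii) we may suppose that $(\mathbf w^\nu,\mathbf x^\nu)\to(\mathbf w,x^*)$ almost surely. This is legitimate because the relation $\mathbf x^\nu\in J(z^*+\tau_\nu\mathbf w^\nu)$ and the desired conclusion depend only on the laws of these pairs. That relation says that

$$\mathbf y^\nu:=f(z^*,\mathbf x^\nu)-f(z^*+\tau_\nu\mathbf w^\nu,\mathbf x^\nu)\in F(\mathbf x^\nu),$$

and (2.2) says that $\tau_\nu^{-1}\mathbf y^\nu\to-A(\mathbf w)$ almost surely. Lemma 2.2 now shows that $H(-A(\mathbf w))$ is nonempty and that $\tau_\nu^{-1}[\mathbf x^\nu-x^*]$ converges to it, almost surely and hence in distribution. □

The condition on the limit in (a) is absent from the statement in [7], although the proof there uses that $\mathbf x^\nu$ is eventually near $x^*$. It cannot be dropped.

**Example 2.5.** Take $Z=\mathbb R$, $n=m=1$, $N(x)\equiv\{0\}$, $f(z,x)=(1-x)(x-z)$ and $z^*=x^*=0$. Then $f$ is smooth, $F(x)=x-x^2$ has a smooth local inverse, and $H(y)=y$. Thus M.1–4 hold. But $J(z)=\{z,1\}$, so $\mathbf x^\nu\equiv1$ is a convergent selection with limit different from $x^*$.

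If $\mathbf z^\nu$ is the mean of $\nu$ independent standard normal variables $\mathbf s_i$, then $f(\mathbf z^\nu,x)$ is the average of the functions $(1-x)(x-\mathbf s_i)$. So [7, Theorem 2.7] needs the same correction.

## 3. Asymptotics for M-Estimates

Let $U$ be a compact neighborhood of $x^*$, let $S$ be a measurable space, and let $g:U\times S\to\mathbb R^m$. We consider

$$0\in\overline{\mathbf g}^\nu(x)+N(x),\qquad \overline{\mathbf g}^\nu(x)=\frac1\nu\sum_{i=1}^\nu g(x,\mathbf s_i),\tag{3.1}$$

under the same sampling hypotheses as [7].

**Probabilistic Assumptions.**

P.1 Each $g(\cdot,s)$ is continuous and each $g(x,\cdot)$ is measurable.

P.2 The samples $\mathbf s_1,\mathbf s_2,\dots$ are i.i.d.

P.3 $E|g(x,\mathbf s_1)|^2<\infty$ for some $x\in U$.

P.4 Each $g(\cdot,s)$ is Lipschitz on $U$ with constant $a(s)\ge0$, where $Ea(\mathbf s_1)^2<\infty$.

Then $g(x,\mathbf s_1)$ is square-integrable for every $x\in U$, and its mean $E\mathbf g(x)$ is Lipschitz on $U$. In this section $F=E\mathbf g+N$ on $U$, and $F$ is empty-valued elsewhere. We define $H$ and $V$ from this $F$.

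Put $\tau_\nu=\nu^{-1/2}$ and $\boldsymbol\Delta^\nu=\overline{\mathbf g}^\nu-E\mathbf g$. The Appendix shows that

$$\mathbf R_\nu:=\sup_{x\in U}\frac{|\boldsymbol\Delta^\nu(x)-\boldsymbol\Delta^\nu(x^*)|}{\tau_\nu+|x-x^*|}\to0\quad\text{in probability.}\tag{3.2}$$

This is exactly the scale of error that Lemma 2.2 tolerates.

**Theorem 3.1.** *Assume P.1–4, and let $N$ and $F$ satisfy A.2–3. Let $\mathbf x^\nu$ be random vectors that, with probability tending to one, lie in $U$ and solve (3.1).*

(a) *If $\mathbf x^\nu$ converges almost surely to a limit lying almost surely in $V$, then that limit is $x^*$.*

(b) *If $\mathbf x^\nu\to x^*$ in probability, then $H(-\mathbf w^*)$ is almost surely nonempty and*

$$\sqrt\nu\,[\mathbf x^\nu-x^*]\xrightarrow[\mathcal D]{}H(-\mathbf w^*),$$

*where $\mathbf w^*$ is normal with mean $0$ and covariance $\operatorname{cov}g(x^*,\mathbf s_1)$.*

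**Proof.** Where $\mathbf x^\nu$ lies in $U$ and solves (3.1), set $\mathbf y^\nu=-\boldsymbol\Delta^\nu(\mathbf x^\nu)$. On the complementary event reset $(\mathbf x^\nu,\mathbf y^\nu)=(x^*,0)$; this changes no limit in probability or in distribution. In both cases $\mathbf y^\nu\in F(\mathbf x^\nu)$. Define $\mathbf v^\nu=-\sqrt\nu\,\boldsymbol\Delta^\nu(x^*)$, and define $\mathbf r^\nu$ by

$$\mathbf y^\nu=\tau_\nu\mathbf v^\nu+(\tau_\nu+|\mathbf x^\nu-x^*|)\,\mathbf r^\nu.\tag{3.3}$$

The central limit theorem in $\mathbb R^m$ gives $\mathbf v^\nu\to-\mathbf w^*$ in distribution. Since $|\mathbf r^\nu|\le\mathbf R_\nu$ with probability tending to one, $\mathbf r^\nu\to0$ in probability.

As $U$ is bounded, it follows that $\mathbf y^\nu\to0$ in probability. In case (a), pass to a subsequence along which $(\mathbf x^\nu,\mathbf y^\nu)$ converges almost surely. The graph of $F$ is closed, so the limit of $\mathbf x^\nu$ lies almost surely in $F^{-1}(0)\cap V=\{x^*\}$.

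In case (b), facts (i) and (ii) let us suppose that $(\mathbf x^\nu,\mathbf v^\nu,\mathbf r^\nu)\to(x^*,-\mathbf w^*,0)$ almost surely. With $\mathbf y^\nu$ given by (3.3), the relation $\mathbf y^\nu\in F(\mathbf x^\nu)$ is preserved, and

$$\frac{|\mathbf y^\nu+\tau_\nu\mathbf w^*|}{\tau_\nu+|\mathbf x^\nu-x^*|}\le|\mathbf v^\nu+\mathbf w^*|+|\mathbf r^\nu|\to0\quad\text{a.s.}$$

Apply Lemma 2.2 with $v=-\mathbf w^*$. □

By Remark 2.1, this contains the corrected form of [7, Theorem 2.7]. The B-differentiability of $E\mathbf g$ assumed there serves only to compute $H$.

**Remark 3.2.** In [7], the result for averages is deduced by asserting that the evaluation map $(z,x)\mapsto z(x)$, on continuous functions with the supremum norm, has a strong derivative in $z$. In the sense recalled in Remark 2.1 it does not, because $w\mapsto w(x)-w(x^*)$ has norm $2$ whenever $x\ne x^*$. The proof above avoids this step. The evaluation map does satisfy the weaker condition (2.2), with $A(w)=w(x^*)$.

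## Appendix

We prove (3.2). Chebyshev's inequality bounds the probability of a large deviation at one point by $O(1/\nu)$, and only $O(\sqrt\nu)$ points need to be examined.

**Proposition A1.** *Under P.1–4, $\mathbf R_\nu\to0$ in probability.*

**Proof.** By continuity the supremum may be taken over a countable set, so $\mathbf R_\nu$ is measurable. Translate so that $x^*=0$, let $\rho=\max_{x\in U}|x|$, write $\mathbf a=a(\mathbf s_1)$, and fix $\varepsilon\in(0,1)$.

The function $\mathbf G(x)=\boldsymbol\Delta^\nu(x)-\boldsymbol\Delta^\nu(0)$ is Lipschitz on $U$ with constant

$$\mathbf L_\nu=\frac1\nu\sum_{i=1}^\nu a(\mathbf s_i)+E\mathbf a,$$

and $\mathbf L_\nu\to2E\mathbf a$ almost surely. For fixed $x$, the vector $\mathbf G(x)$ is a centered average of i.i.d. terms, so $E|\mathbf G(x)|^2\le|x|^2E\mathbf a^2/\nu$. Hence

$$P\{|\mathbf G(x)|>\varepsilon|x|\}\le\frac{E\mathbf a^2}{\varepsilon^2\nu}.$$

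Partition the unit sphere into $K=K(n,\varepsilon)$ sets of diameter at most $\varepsilon$. Partition $[0,\rho]$ into at most $1+\rho\sqrt\nu/\varepsilon$ intervals of length at most $\varepsilon\tau_\nu$. Sort the nonzero points of $U$ into cells according to direction and length, and choose one representative from each nonempty cell. If $x'$ represents the cell of $x$, then

$$|x-x'|\le\varepsilon(\tau_\nu+|x|),\qquad |x'|\le\tau_\nu+|x|.$$

Outside an event of probability at most

$$K\Big(1+\frac{\rho\sqrt\nu}{\varepsilon}\Big)\frac{E\mathbf a^2}{\varepsilon^2\nu}\to0,$$

every representative satisfies $|\mathbf G(x')|\le\varepsilon|x'|$. Then for all nonzero $x\in U$,

$$|\mathbf G(x)|\le|\mathbf G(x')|+\mathbf L_\nu|x-x'|\le\varepsilon(1+\mathbf L_\nu)(\tau_\nu+|x|),$$

while $\mathbf G(0)=0$. Thus $P\{\mathbf R_\nu>\varepsilon(2+2E\mathbf a)\}\to0$, and $\varepsilon$ was arbitrary. □
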